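# State Exchange in Constant Head Dimension: DeltaFormer from the Perspective of Root Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaFormer is an attention layer that corrects each value by a kernelized delta rule before storing it. Zhong, Xu, Ao and Shi proved that a rounding kernel lets one head follow any sequence of swaps of $n$ elements in dimension $O(\log n)$. We improve this theorem along two lines.

**Head Dimension**: *Must the dimension grow with $n$?* It need not. One head of dimension **6**, with a fixed step kernel and $O(\log n)$-bit keys, is exact for every $n$ and every length. With grouped queries, dimension **5** suffices for the ReLU, rounding, exponential and softmax kernels.

**Kernel Choice**: *What does the task force on a kernel?* Every bounded, position-free layer with unnormalized kernels that tracks swaps has a head whose kernel matrix approaches a rescaled Gram matrix of roots. Without grouping, the optimal dimension is therefore $\Theta(\log n)$ for plain rounding and $n+O(1)$ for ReLU and the exponential, for any number of heads and any precision.

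We also show that piecewise-linear DeltaFormers of fixed size are complete for probabilistic logspace.

## 1 Introduction

Following objects through a sequence of swaps is a basic test of whether a sequence model can maintain a state. For five objects it is already $NC^1$-complete. The linear delta rule handles $n$ objects in dimension $n$, because a swap is a reflection [4, 5].

The State Exchange theorem of Zhong et al. [1, Theorem 1] lowers the dimension to $O(\log n)$. It makes two assumptions:

1. The objects have unit keys with pairwise inner products at most $\epsilon<1/8$ in absolute value.
2. The kernel equals $m$ within $4\epsilon$ of each $m\in\{-1,0,1,2\}$.

For the exponential kernel, they interpolate these four values with four grouped queries, which handles $n=d$ objects in dimension $d$.

**Head Dimension.** Nearly orthogonal keys require logarithmic dimension, so we first ask:

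- *Can swaps be tracked without nearly orthogonal keys?*

They can. The layer only needs to know how two swaps overlap, and polynomials of constant degree detect this. Theorem 1 removes the first assumption and keeps the second. Theorem 2 removes both.

**Kernel Choice.** These constructions use either a particular step kernel or grouped queries. This leads to a second question:

- *Would more heads, more precision or a better decoder do equally well?*

They would not. Theorem 3 determines the kernel matrix of a successful layer, and Corollary 4 derives matching bounds. In the table, $G$ is the number of grouped queries.

| Kernel | Dimension in [1] | Here, $G=1$ | Here, $G=2$ |
|---|---|---|---|
| Windowed rounding | $O(\log n)$ | $\le 6$ | $\le5$ |
| Rounding | $O(\log n)$ | $\Theta(\log n)$ | $\le5$ |
| ReLU | not stated | $n-1$ or $n$ | $\le5$ |
| Exponential | $n$, with $G=4$ | $n+O(1)$ | $\le5$ |
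| Softmax | not stated | not determined | $\le5$ |

The last column returns values up to sign, as do the ungrouped ReLU and exponential heads. Taking $G=4$ removes the sign. Our exponential and softmax heads are approximate, with scores scaled by the logarithm of the length.

We know of no earlier bound below $O(\log n)$. Xu et al. [2] develop the DeltaFormer architecture further, and Fagnou et al. [3] use a related triangular solve for entity tracking. Recent lower bounds for linear recurrences [6, 7, 8] constrain block sizes, depth or the number of Householder factors. They are the closest work to Theorem 3, which instead determines individual kernel values. That is needed here because a nonlinear kernel has a state space much larger than its keys. Merrill et al. [9] place linear RNNs, including DeltaNet, in $PNC^1$, and Theorem 5 is the counterpart for DeltaFormer.

## 2 State Exchange

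*What is the task?* Tokens $1,\dots,n$ write values $v_1,\dots,v_n$ into cells $1,\dots,n$. Each later token names a swap $\{a,b\}$ with $a<b$. Let $y_t(j)$ be the content of cell $j$ after token $t\ge n$. A query for $j$ should return $y_t(j)$.

*What is the model?* We use the general form of DeltaFormer with grouped queries [1]. Keys $k_i$, retrieval vectors $w_t^g$ and queries $q_j^g$ lie in $\mathbb R^d$. A head with kernel $\kappa$ and gates $\beta,\theta$ computes

$$u_t=v_t-\sum_{i<t}K_{t,i}u_i,\qquad K_{t,i}=\sum_{g=1}^G\beta_t^g\,\kappa(w_t^g\cdot k_i),\qquad o_t(j)=\sum_{i\le t}\sum_{g=1}^G\theta^g\kappa(q_j^g\cdot k_i)\,u_i .$$

For softmax, the weights $\exp(w\cdot k_i)$ are normalized over the visible positions. These include a start token with $k_0=0$ and $u_0=0$.

A head is *position-free* if the vectors and gates of a token depend only on that token, and the readout parameters depend only on $j$. The theorem of [1] uses $G=1$, unit gates and $w_t=k_t$. In our constructions, as there, swap tokens have $v_t=0$.

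### 2.1 Head Dimension

Define *windowed rounding* by

$$\rho(x)=\begin{cases}\text{the element of }\{-1,0,1,2\}\text{ nearest to }x,&|x|\le3,\\0,&|x|>3.\end{cases}$$

This kernel has five jumps, does not depend on $n$, and satisfies the second assumption of [1].

> **Theorem 1 (State Exchange in Dimension Six).** For every $n$ there is a position-free head with kernel $\rho$, $G=1$, unit gates and $d=6$ such that
> $$o_t(j)=y_t(j)$$
> for all values, all swap sequences, all $t\ge n$ and all $j$. Its keys, retrieval vectors and queries have $O(\log n)$ bits.

The saving is in dimension. A key that names one of $n$ cells needs $\log_2n$ bits in any case. The construction takes $w_t\ne k_t$. Appendix A.4 gives one variant with a smooth kernel and another with $w_t=k_t$.

#### 2.1.1 Vignette 1: The Standard Kernels

*Is a specially chosen kernel necessary?* With grouped queries, every nonlinear kernel tested in [1] works.

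> **Theorem 2 (Grouped State Exchange).** For every $n$ there are heads with $d=5$ and $G=4$ that have the following properties for all swap sequences, all $t\ge n$ and all $j$.
>
> (a) For ReLU or rounding, the head is position-free and $o_t(j)=y_t(j)$.
>
> (b) For the exponential or softmax, let $0<\delta\le1$ and $\|v_a\|\le1$. Then $\|o_t(j)-y_t(j)\|\le\delta$. Position enters only through a scale $\lambda_t$, which may be any number at least $\ln(80t^4/\delta)$. The scores at step $t$ are multiplied by $\lambda_t$, and for softmax the gates are multiplied by $e^{\lambda_t}$.
>
> The same holds for $G=2$, with $\pm y_t(j)$ in place of $y_t(j)$.

A constant $\lambda$ makes (b) position-free up to any prescribed length. If the values have nonnegative coordinates, an absolute value after the head removes the sign.

### 2.2 Kernel Choice

*What should count as tracking in a lower bound?* We allow any decoder that has a margin. Fix $n$, the number of parallel heads, their key and value dimensions, $G$, and unnormalized kernels. The readout kernel may differ from $\kappa$, and swap tokens may carry nonzero values.

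For a word $x$ of swaps, let $\pi(x)\in S_n$ be its product. Let $F(x)$ collect the outputs $o(1),\dots,o(n)$ of all heads after $x$. The architecture **tracks swaps** if there is $\gamma>0$ such that, for every $T$, some position-free choice of parameters and initial values satisfies

$$\|F(x)\|_\infty\le1,\qquad \pi(x)\ne\pi(y)\ \Longrightarrow\ \|F(x)-F(y)\|_\infty\ge\gamma \tag{1}$$

for all words of length at most $T$. The parameters are arbitrary reals and may depend on $T$. Our unnormalized constructions satisfy (1) with $v_a=a/(2n)$ and $\delta=1/(8n)$.

Write $K(e,f)$ for the weight that a swap $e$ gives to an earlier swap $f$. Write $\mathbf 1_a$ for the $a$-th standard basis vector.

> **Theorem 3 (Rigidity).** Let $n\ge11$, and suppose the architecture tracks swaps. Then there are a head, a sequence $T\to\infty$, nonzero numbers $\mu_e$ depending on $T$, and vectors $r_{\{a,b\}}=\mathbf 1_a\pm\mathbf 1_b$ such that
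> $$\mu_e\,K(e,f)/\mu_f\ \longrightarrow\ r_e\cdot r_f\qquad\text{for all swaps }e,f.$$

Thus a single head must carry the whole computation, by the reflections of [1] or a signed version of them.

#### 2.2.1 Vignette 2: The Value of a Second Query

> **Corollary 4.** Let $n\ge11$ and $G=1$. For any number of heads, the least $d$ that tracks swaps satisfies:
>
> - for rounding, $\log_8(\lfloor n/2\rfloor-1)\le d\le O(\log n)$;
> - for ReLU, $n-1\le d\le n$;
> - for the exponential, $n-2\le d\le n+25$.
>
> For the exponential, no single choice of parameters satisfies (1) for all $T$, in any dimension.

The theorem of [1] is therefore optimal for plain rounding with one query. For ReLU and the exponential, a second grouped query lowers the dimension from about $n$ to 5.

#### 2.2.2 Vignette 3: How Far Beyond $NC^1$?

Once the dimension is constant, one fixed network can address any number of cells. *What can such a network compute?*

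Consider a token embedding followed by finitely many residual sublayers. Each is a gated ReLU feed-forward layer or a DeltaFormer layer whose vectors and gates are affine in the current hidden vector. Kernels are piecewise linear with finitely many pieces. All constants are rational, arithmetic is exact, and there is no normalization. The network accepts if a designated coordinate is positive at the last position.

> **Theorem 5.** Every such network recognizes a language in $PL$, unbounded-error probabilistic logspace. One such network recognizes a language that is $PL$-complete under logspace reductions. It has two single-head ReLU DeltaFormer layers, $G=1$, $d\le3$ and no positional encoding.

For comparison, $NC^1\subseteq PNC^1\subseteq L\subseteq NL\subseteq PL$.

## 3 Conclusion

DeltaFormer tracks arbitrarily many objects in constant head dimension. For rounding, ReLU and the exponential, a position-free layer can do so exactly when it has at least two grouped queries. Three questions remain open.

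**The Least Constant**: Can the dimensions 5 and 6 be lowered for these kernels?

**Softmax with Bounded Gates**: Our softmax head needs gates polynomial in the length, and Theorem 3 does not cover normalized kernels. Can one layer succeed with bounded gates?

**Learning**: These results concern expressivity, and we report no experiments. Does gradient descent find polynomial keys?

## References

1. S. Zhong, M. Xu, T. Ao, G. Shi. Understanding Transformer from the perspective of associative memory. arXiv:2505.19488.
2. M. Xu et al. DeltaFormer: Unlock the state space of Transformer. NeurIPS 2025.
3. E. Fagnou et al. Chain and causal attention for efficient entity tracking. arXiv:2410.05565.
4. R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR 2025.
5. B. Peng et al. RWKV-7 "Goose" with expressive dynamic state evolution. 2025.
6. D. Rochau. Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027.
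7. A. Shikder et al. Symmetry in time: a representation theory of linear recurrent memory. arXiv:2611.17162.
8. J. Siems et al. Complex KDA. arXiv:2609.24797.
9. W. Merrill et al. Why are linear RNNs more parallelizable? arXiv:2603.03612.
10. C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS 2023.
11. D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. ACL 2022.
12. G. Xiao et al. Efficient streaming language models with attention sinks. ICLR 2024.
13. M. Eaton, M. Perlman. Generating $O(n)$ with reflections. Pacific J. Math. 73, 1977.
14. H. S. M. Coxeter. Discrete groups generated by reflections. Ann. of Math. 35, 1934.
15. J. Carlyle, A. Paz. Realizations by stochastic finite automata. JCSS 5, 1971.
16. K. Numakura. On bicompact semigroups. Math. J. Okayama Univ. 1, 1952.
17. È. Vinberg. Discrete linear groups generated by reflections. Math. USSR Izv. 5, 1971.
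18. E. Allender, M. Ogihara. Relationships among PL, #L, and the determinant. RAIRO ITA 30, 1996.
19. M. Ogihara. The PL hierarchy collapses. SIAM J. Comput. 27, 1998.
20. R. Beigel, B. Fu. Circuits over PP and PL. JCSS 60, 2000.

## Appendix A. State Exchange in Constant Dimension

### A.1 An Auxiliary Lemma

Fix $\sigma\in\{-1,1\}$. Put $r_t=\mathbf 1_t$ for $t\le n$, and $r_t=\mathbf 1_a+\sigma\mathbf 1_b$ when token $t$ is the swap $\{a,b\}$. The case $\sigma=-1$, $\delta=0$ of the following lemma is the mechanism of [1].

> **Lemma 1.** Let $0\le\delta\le1$, and suppose $u_t=v_t$ and $\|v_t\|\le1$ for $t\le n$. Suppose that
> $$|K_{t,i}-r_t\cdot r_i|\le\delta/(20t^3)\qquad(t>n,\ i<t),$$
> and that for $t\ge n$ the weight of $u_i$ in $o_t(j)$ is within $\delta/(20t^3)$ of $\mathbf 1_j\cdot r_i$. Then $o_t(j)$ is within $\delta$ of $\pm y_t(j)$. The sign is $+$ when $\sigma=-1$.

*Proof.* Let $X_t=\sum_{i\le t}r_iu_i^\top$. Define $Y_n=X_n$ and $Y_t=(I-r_tr_t^\top)Y_{t-1}$ for $t>n$. This reflection exchanges rows $a$ and $b$ and multiplies both by $-\sigma$. So row $j$ of $Y_t$ is $y_t(j)$, with the stated sign.

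For $t>n$ put $\xi_t=\sum_{i<t}(K_{t,i}-r_t\cdot r_i)u_i$. Then

$$u_t=-X_{t-1}^\top r_t-\xi_t,\qquad X_t=(I-r_tr_t^\top)X_{t-1}-r_t\xi_t^\top .$$

Assume inductively that $\|u_i\|\le4$ for $i<t$. Then $\|\xi_l\|\le\delta/(5l^2)$ for $n<l\le t$. Reflections preserve the Frobenius norm, so

$$\|X_l-Y_l\|_F\le\sqrt2\,\frac\delta5\,\frac{\pi^2}6\le\frac\delta2\qquad(n\le l\le t).$$

Hence $\|u_t\|\le2+\sqrt2/2+1/5<4$, which continues the induction. Finally, $o_t(j)$ is within $\delta/5$ of $X_t^\top\mathbf 1_j$. ∎

When $\delta=0$, linearity removes the bound on the values.

### A.2 Proof of Theorem 1

Put $m=n+2$. For integers $1\le x<y\le m$, let $s=x+y$ and $p=xy$, and define

$$k_{(x,y)}=\frac{(1,\ s,\ p,\ s^2,\ sp,\ p^2)}{y-x}.$$

For integers $1\le a<b\le m$, consider three polynomials in $(s,p)$ of degree at most two:

$$N=(a+b)s-2ab-2p,\qquad Z=\frac{1-2(s-a-b)^2}{16m^2},\qquad R=(a^2-as+p)(b^2-bs+p).$$

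Let $w_{(a,b)}$ be the coefficient vector of $\frac{3N}{2(b-a)}+Z+8m^2R$. With $L=N/\big((b-a)(y-x)\big)$, the score is

$$w_{(a,b)}\cdot k_{(x,y)}=\frac32L+\frac{Z+8m^2R}{y-x}.$$

Expansion gives $R=(a-x)(a-y)(b-x)(b-y)$ and

$$N-(b-a)(y-x)=2(a-x)(y-b),\qquad N+(b-a)(y-x)=2(a-y)(x-b).$$

In particular $|N|\le2m^2$. Also $|Z|\le1/2$. Put $\eta=1/(16m^3)$ and distinguish four cases.

- **$a=x$ and $b=y$.** Here $L=1$, $R=0$ and $Z=1/(16m^2)$. The score lies in $[\frac32+\eta,2]$.
- **Exactly one of $a=x$, $b=y$ holds.** Here $L=1$, $R=0$ and $s\ne a+b$. The score lies in $[1,\frac32-\eta]$.
- **$a=y$ or $b=x$.** Here $L=-1$ and $R=0$. The score lies in $[-2,-1]$. The two equalities cannot both hold, since $a<b$ and $x<y$.
- **The pairs are disjoint.** Here $|R|\ge1$, so the score has absolute value at least $(8m^2-3m^2-\frac12)/m\ge4$.

The kernel $\rho$ returns $2,1,-1,0$ in these cases. Therefore

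$$\boxed{\rho\big(w_{(a,b)}\cdot k_{(x,y)}\big)=(\mathbf 1_a-\mathbf 1_b)\cdot(\mathbf 1_x-\mathbf 1_y).}$$

Give the swap $\{a,b\}$ the key $k_{(a,b)}$ and the retrieval vector $w_{(a,b)}$. Give the token writing cell $a$ the key $k_{(a,n+1)}$ and the retrieval vector $0$. Use the query $q_j=w_{(j,n+2)}$. The index $n+1$ occurs only in keys and $n+2$ only in queries, so neither contributes to the boxed inner product. Lemma 1 applies with $\sigma=-1$ and $\delta=0$.

All coordinates are polynomially bounded in $n$, and every score is at least $\eta$ from the jumps of $\rho$. Truncating the coordinates to $O(\log n)$ bits therefore changes no kernel value. ∎

### A.3 Proof of Theorem 2

The proof uses three known devices: moment-curve keys, as in [10], logarithmic score scaling [11], and a sink token [12].

All keys except $k_0$ will have a coordinate equal to 1. A *test* is a linear function $P$ of the key whose values on these keys lie in $\{0,1,\dots,n^4\}$. We first express the weights in Lemma 1 through indicators $[P=0]$.

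**Four queries, $\sigma=-1$.** Give the swap $\{x,y\}$ the key $(1,x,x^2,y,y^2)$. For the token writing cell $x$, take $y=0$. When token $t$ is the swap $\{a,b\}$,

$$r_t\cdot r_i=[a=x]-[a=y]-[b=x]+[b=y],\qquad \mathbf 1_j\cdot r_i=[j=x]-[j=y].$$

Each bracket is the zero indicator of a test such as $(a-x)^2$.

**Two queries, $\sigma=1$.** Let the key be the five coefficients of the monic quartic $P_i(z)=(z-x)^2(z-y)^2$. For the token writing cell $x$, take $y=x$. Then

$$r_t\cdot r_i=[P_i(a)=0]+[P_i(b)=0],\qquad \mathbf 1_j\cdot r_i=[P_i(j)=0].$$

**One query per indicator.** For ReLU and rounding we have exactly

$$[P=0]=\operatorname{ReLU}(1-P)=\operatorname{round}\Big(\frac12+\frac{1-2P}{4n^4}\Big).$$

For the exponential, $e^{-\lambda_tP}$ is within $e^{-\lambda_t}$ of $[P=0]$.

For softmax, use the score $-\lambda_t(P+1)$ and the gate $e^{\lambda_t}$. The start token has score 0, so the gated weight is $e^{-\lambda_tP}/(1+\zeta)$ with $0\le\zeta\le te^{-\lambda_t}$. This is within $te^{-\lambda_t}$ of $[P=0]$.

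Each weight involves at most four indicators, so its error is at most $4te^{-\lambda_t}\le\delta/(20t^3)$. Set $\beta_t^g=0$ for $t\le n$ and apply Lemma 1. ∎

### A.4 Revisiting the Assumptions

**A smooth kernel.** Let $\kappa$ fix $-1$, $0$ and $2$, vanish on $(-\infty,-4]$, and equal 1 on $[4,\infty)$. It can be smooth and satisfy the second assumption of [1]. In the notation of A.2, use the score

$$\frac{3L+1}2+(L+1)(s-a-b)^2-\frac{20m^5R^2}{y-x}.$$

The first two terms total at most $16m^4$. So in the four cases the score is $2$, at least $4$, $-1$, and at most $-4$. It is linear in $1,s,s^2$ and the 15 quantities $s^ip^l/(y-x)$ with $i+l\le4$. This gives exact tracking with $G=1$ and $d=18$.

**Tied keys.** Constant dimension is also possible in the unchanged recurrence of [1], with $w_t=k_t$ and swap key $k_a-k_b$. This variant only packs nearly orthogonal keys into one number by Kronecker substitution. It needs a periodic kernel and $O(\log n\log\log n)$ bits.

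Let $\kappa(x)\in\{-1,0,1,2\}$ be congruent to $\operatorname{round}(x)$ modulo 4. By Hoeffding's inequality there are $c_1,\dots,c_n\in\{\pm1\}^\ell$ with $|c_a\cdot c_b|\le\ell/20$ for $a\ne b$, where $\ell=O(\log n)$ and $2\ell$ is a square. Put $B=80\ell$ and

$$k_a=q_a=(2\ell)^{-1/2}\sum_{i=1}^{\ell}c_{a,i}(B^i+B^{-i}).$$

Then $k_ak_b=\frac1{2\ell}\sum_ig_iB^i$ with integers $|g_i|\le2\ell$ and $g_0=2c_a\cdot c_b$. Positive powers contribute a multiple of 4, and negative powers contribute at most $1/79$ in absolute value. So modulo 4, $k_ak_b$ is less than $1/8$ from $[a=b]$. Each score is a signed sum of at most four such products. Lemma 1 applies with $\sigma=-1$, $\delta=0$ and $d=1$.

## Appendix B. Rigidity of the Kernel Matrix

Call two swaps *adjacent* if they share exactly one cell. Adjacent swaps do not commute, and any two swaps are joined by a path of adjacent swaps.

### B.1 An Auxiliary Lemma

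> **Lemma 2.** Let $n\ge11$. For each swap $e$, let $R_e=I-r_er_e^\top$, with $\|r_e\|^2=2$, be a reflection of a Euclidean space. Suppose the closed group generated by the $R_e$ has a continuous homomorphism $\chi$ to $S_n$ with $\chi(R_e)=e$. Then the $r_{\{a,b\}}$ have the same inner products as some vectors $\pm\mathbf 1_a\pm\mathbf 1_b$.

*Proof.* We first show that the group is finite. This also follows from [13]. Let $X$ lie in its Lie algebra and put $z=Xr_e$, so that $z\perp r_e$. The Lie algebra contains

$$X-R_eXR_e=zr_e^\top-r_ez^\top.$$

If $z\ne0$, the identity component contains all rotations of the plane spanned by $r_e$ and $z$. Take $f$ adjacent to $e$, and choose such a rotation $g$ with $gr_e\perp r_f$. Then $gR_eg^{-1}$ commutes with $R_f$. Since $\chi(g)=1$, the swaps $e$ and $f$ commute, a contradiction.

So $X$ kills every $r_e$. It also kills their orthogonal complement, which the group fixes. Hence $X=0$, and the compact group is finite.

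Adjacent swaps have non-orthogonal vectors, so the group is irreducible on the span of the $r_e$. By Coxeter's classification [14], a finite irreducible reflection group is dihedral, of type $A$, $B$ or $D$, or one of $E_6,E_7,E_8,F_4,H_3,H_4$. Dihedral groups are solvable, and 11 divides the order of none of the last six. Neither kind can map onto $S_n$.

Our group therefore consists of signed permutations of some $m$ coordinates. Its sign changes form a normal 2-subgroup with quotient $S_m$. The map $\chi$ kills this subgroup, because $S_n$ has no nontrivial normal 2-subgroup. So $S_m$ maps onto $S_n$, which forces $m=n$. The resulting automorphism is inner, as $n\ne6$. After renumbering the coordinates, $R_{\{a,b\}}$ is a reflection with underlying permutation $(a\,b)$. Its vector is $\pm\mathbf 1_a\pm\mathbf 1_b$. ∎

### B.2 Proof of Theorem 3

**Step 1: matrix form.** Fix one head and one horizon. Let the row $S_f$ be the sum of $u_i^\top$ over past occurrences of the swap $f$. A token $e$ adds $b_e-\sum_fK(e,f)S_f$ to $S_e$. Here the constant row $b_e$ accounts for the token's value and the first $n$ tokens.

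Stack the rows $S_f$ above an identity matrix whose size is the value dimension. Token $e$ then acts by left multiplication with $M_e=I-\psi_e\varphi_e$, where the column $\psi_e$ selects row $e$ and the row $\varphi_e$ satisfies $\varphi_e\psi_f=K(e,f)$.

Write words with the latest token on the left. The head's output matrix is $F(x)=CM_xS^0$ for fixed $C$ and $S^0$. The size $D$ of $M_x$ does not depend on $T$. Extend $F$ linearly to formal combinations of words, and put $\Delta_e=1-e$. Then:

1. The array $F(xy)_{ij}$, with rows $(x,i)$ and columns $(y,j)$, has rank at most $D$.
2. The array $F(x\Delta_ey)_{ij}$ has rank at most 1.
3. $F(x\Delta_{e_1}\cdots\Delta_{e_l}\Delta_{e_1}y)=K(e_1,e_2)\cdots K(e_l,e_1)\,F(x\Delta_{e_1}y)$.

**Step 2: the limit.** By a diagonal argument, pass to horizons along which $F(x)$ converges for every word and every head. The limit, still called $F$, satisfies (1) for all words. It inherits properties 1 and 2, since minors are continuous.

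We now use the Hankel construction [15]. For each head, let $V$ be the column space of the array in property 1. It is a finite-dimensional space of bounded functions. Define $(N_eg)(x,i)=g(xe,i)$.

This map sends column $(y,j)$ to column $(ey,j)$, so it preserves $V$. It does not increase the supremum norm, and $I-N_e$ has rank at most 1 by property 2. Moreover, $F(x)$ is a linear function of the product $N_x$: apply it to the columns of the empty word and evaluate at the rows of the empty word.

**Step 3: a compact group.** Take direct sums over the heads, and let $\mathcal S$ be the closure of $\{N_x\}$. It is a compact monoid. By the margin in (1), $N_x\mapsto\pi(x)$ extends to a continuous homomorphism $\chi:\mathcal S\to S_n$.

Let $p\in\mathcal S$ be an idempotent of least rank, and put $\Gamma=p\mathcal Sp$. In a compact semigroup, the closure of the positive powers of any element contains an idempotent [16]. For $s\in\Gamma$, this idempotent $q$ satisfies $q=pq=qp$, so $q=p$ by minimality. Thus $s^{l_i}\to p$ for some $l_i\ge2$, and a limit point of $s^{l_i-1}$ inverts $s$. So $\Gamma$ is a compact group with identity $p$. Since $\chi(p)=1$, we have $\chi(pN_ep)=e$.

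**Step 4: one head.** Let $Z_h$ be the kernel of the restriction of $\Gamma$ to head $h$. Each $\chi(Z_h)$ is normal in $S_n$, so it is trivial or contains $A_n$.

Suppose that all of them contain $A_n$. Normal subgroups satisfy $[Z,Z']\subseteq Z\cap Z'$, and $[A_n,A_n]=A_n$. Hence $\chi(\bigcap_hZ_h)\supseteq A_n$, although the intersection is trivial. So $\chi$ factors continuously through one head. Restrict to that head, and give the range $W$ of $p$ a $\Gamma$-invariant inner product.

**Step 5: the Gram matrix.** The map $R_e=pN_e|_W$ is orthogonal and differs from $I$ by rank at most 1. It is not $I$, since $\chi(R_e)=e$. So $R_e=I-r_er_e^\top$ with $\|r_e\|^2=2$, and Lemma 2 applies.

Factor $I-N_e=\tilde\psi_e\tilde\varphi_e$, scaled so that $p\tilde\psi_e=r_e$ and $\tilde\varphi_e|_W=r_e^\top$. For any $e,f$, put $c(e,f)=\tilde\varphi_e\tilde\psi_f$ and $\tau=c(e,f)-r_e\cdot r_f$. Then

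$$pN_eN_f|_W=I-r_er_e^\top-r_fr_f^\top+c(e,f)\,r_er_f^\top=R_e\,(I+\tau r_er_f^\top)\,R_f .$$

So $I+\tau r_er_f^\top$ belongs to the group, and $\chi$ sends it to 1. If $\tau\ne0$, it is an orthogonal map whose difference from $I$ has range $\mathbb Rr_e$. It must then equal $R_e$, contradicting $\chi(R_e)=e$. Hence $c(e,f)=r_e\cdot r_f$.

**Step 6: back to finite horizons.** Property 3 holds for the limit with $c$ in place of $K$. Since $N_e\ne I$, some limit entry $F(x\Delta_ey)_{ij}$ is nonzero. Dividing by this entry shows that every cyclic product $K(e_1,e_2)\cdots K(e_l,e_1)$ converges to the corresponding product of $c$.

As in [17], cyclic products give the rescaling. Fix a swap $e_0$, and for each $e$ a path of adjacent swaps from $e_0$ to $e$. Let $\mu_e$ be the product of the ratios $K/c$ along this path, and $\mu'_e$ the product along its reverse. Then

$$\mu_e\mu_e'\to1,\qquad \mu_eK(e,f)\mu_f'\to c(e,f).$$

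Hence $\mu_eK(e,f)/\mu_f\to r_e\cdot r_f$. Finally, absorb the overall sign of $r_e$ into $\mu_e$. ∎

### B.3 Proof of Corollary 4

Take the head given by Theorem 3, and put $\hat K(e,f)=\mu_eK(e,f)/\mu_f$. On the $n-1$ swaps $\{1,j\}$, the matrix $\hat K$ tends to $I+J$, where $J$ is the all-ones matrix.

**ReLU.** For large $T$ this submatrix is invertible and has no zero entry. On it, therefore, $K(e,f)=\beta_e\,w_e\cdot k_f$, which has rank at most $d$. So $d\ge n-1$.

For the upper bound, take $\sigma=1$, $k_t=w_t=r_t$ and $q_j=\mathbf 1_j$ in Lemma 1. All inner products are then nonnegative.

**Exponential.** On the same swaps,

$$\ln|\hat K(e,f)|=w_e\cdot k_f+\ln|\mu_e\beta_e|-\ln|\mu_f|\ \longrightarrow\ (\ln2)\,[e=f].$$

Multiplying on both sides by the projection $I-J/(n-1)$ removes the two logarithmic terms. Matrices of rank at most $d$ then converge to a matrix of rank $n-2$, so $d\ge n-2$.

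For the upper bound, take $\sigma=1$. Let the key consist of $r_i$ and the 25 coefficients of $P_i(z)P_i(z')$, one of which is 1. Give the swap $\{a,b\}$ the score

$$(r_t\cdot r_i-1)\ln2-\lambda P_i(a)P_i(b),$$

and give the query $j$ the score $-\lambda P_i(j)^2$. Set $\beta_t=0$ for $t\le n$. Every weight is within $e^{-\lambda}$ of its target, so Lemma 1 applies up to any given length once $\lambda$ is large.

If one choice of parameters served all $T$, Theorem 3 would give $K(e,e)=2$ for every $e$. Then no gate, and hence no entry of $K$, would vanish. But the theorem would also give $K(e,f)K(f,e)=0$ for disjoint swaps.

**Rounding.** The upper bound is the theorem of [1]. For the lower bound, put $x_e=|\mu_e\beta_e|$ and $y_f=1/|\mu_f|$. The matrix

$$B(e,f)=\mu_e\beta_e\,(w_e\cdot k_f)/\mu_f$$

has rank at most $d$ and is within $x_ey_f/2$ of $\hat K(e,f)$. For adjacent $e,f$, the number $|\hat K(e,f)|$ is an integer multiple of $x_ey_f$ and tends to 1. Hence $x_ey_f\le1+o(1)$ for adjacent swaps.

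For each cell $a$, let $f_a$ be a swap containing $a$ with the largest $y_f$. Order the cells by $y_{f_a}$. Greedily match $M=\lfloor n/2\rfloor-1$ cells $a$ of the top half to distinct cells of the bottom half, never using $f_a$ as the swap for $a$.

Consider matched swaps $e=\{a,b\}$ and $f=\{a',b'\}$, with $a,a'$ in the top half. Then $y_f\le y_{f_{b'}}\le y_{f_a}$, and $e$ is adjacent to $f_a$. So $x_ey_f\le1+o(1)$ here too.

On the matching, $B$ is therefore entrywise within $0.6$ of $2I$ for large $T$. Its $M$ columns have supremum norm at most $2.6$ and mutual distances at least $0.8$. They span a space of dimension at most $d$. Comparing volumes of balls in that space gives $M\le(3/0.4)^d\le8^d$. ∎

## Appendix C. Proof of Theorem 5

A $GapL$ function is the number of accepting paths minus the number of rejecting paths of a polynomially clocked nondeterministic logspace machine. We use three known facts:

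- $PL$ consists of the languages $\{x:g(x)>0\}$ with $g\in GapL$ [18].
- $GapL$ is closed under uniform sums and products of polynomially many terms [18].
- $PL$ is closed under logspace-uniform constant-depth oracle circuits [19, 20].

**Upper bound.** The network compares scores and pre-activations with breakpoints in a constant number of rounds. Treat the outcomes of earlier rounds as additional input bits. Every quantity compared in the next round is then built from constants and input bits by a constant number of stages of sums, products and triangular solves.

On an input of length $T$, a solve multiplies by $(I+K)^{-1}=\sum_{l<T}(-K)^l$. Powers of a matrix with $GapL$ entries have $GapL$ entries: guess the indices one at a time, run the machines for the successive entries, and keep the sign. All denominators can be cleared by a fixed integer raised to a polynomial in $T$.

So each comparison is decided by $PL$ queries on the input and the earlier outcomes. The same is true of the acceptance test. The third fact places the language in $PL$.

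**Hardness.** Consider programs on registers $x_0,x_1,\dots$, initially zero, with instructions $x_a\leftarrow x_a+1$ and $x_a\leftarrow x_a\pm x_b$.

Given a $GapL$ machine and an input, number its configurations $1,2,\dots$ in order of their clock. Increment the register of the initial configuration. For each transition $b\to a$, in increasing order of $b$, add $x_b$ to $x_a$. Then add the accepting registers to $x_0$ and subtract the rejecting ones. This program is computable in logspace, and $x_0$ ends as the gap.

Encode an instruction as $\#A^aB^b$ followed by one of the symbols $!$, $+$, $-$, where $!$ denotes an increment. Below, brackets are indicators of the current token.

The first layer has $k=w=q=1$, gate $\beta=[\#]$ and value $([A],[B])$. Its output is $\sum_{i\le t}u_i$, which each $\#$ resets to zero. At the last token of an instruction, the output is $(a,b)$. A feed-forward layer appends $a^2=a\operatorname{ReLU}(a)$ and $b^2$.

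The second layer has

$$k=(1,a,a^2),\qquad w=(1-b^2,\,2b,\,-1),\qquad q=(1,0,-1),\qquad \beta=[-]-[+],\qquad v=[!].$$

Then $\operatorname{ReLU}(w_t\cdot k_i)=\operatorname{ReLU}\big(1-(a_i-b_t)^2\big)=[a_i=b_t]$. By induction, the sum of the $u_i$ with $a_i=a$ is the current value of $x_a$. The output is $x_0$, so the network accepts exactly when the gap is positive. ∎
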